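# LOCAL COMPOUND DECISION PROCEDURES FOR MARKOV ARRAYS READ IN PLANAR STAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abend showed that the sequential compound Bayes procedure needs only a fixed amount of work per pattern when the states of nature form a Markov chain. This result is extended, up to an arbitrarily small excess risk, to finite-valued Markov random fields and functions of them. The loss is bounded, and the class densities are known, linearly independent, and have a common overlap. Patterns arrive in stages, each contained in a plane parallel to the first two coordinate axes. This covers every scan of a page, a page seen at once, and a sequence of pictures seen frame by frame.

Under these assumptions a window of radius $k$ comes within $C(\log k)^{-1/4}$ of the compound Bayes risk, uniformly over fields with a given number of values. No mixing, positivity or stationarity is required. Two examples, both functions of Markov fields observed with erasures, show the limits of such a bound. In the plane the worst-case excess risk is at least $c(\log k)^{-8}$. For a three-dimensional stage it does not tend to zero.

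## Section I. INTRODUCTION

### 1.1 CLASSIFICATION IN CONTEXT

When the classes of neighboring patterns are dependent, each decision can profit from the other patterns. Abend [1, Section 4.2] derived the optimum sequential rule and reduced it to a recursion for Markov chains. He also placed its error probability between that of a rule which ignores context and that of a rule which is told the neighboring classes [1, Sections 4.3 and 5.3].

The classes in a picture form an array, such as the Markov mesh of [2]. The recursion can then be applied with a whole row or frame as the state, but its cost is exponential in the size of that state. We ask whether bounded work per pattern still suffices, and whether Abend's two bounds meet when they are widened to windows.

### 1.2 THE COMPOUND DECISION PROBLEM ON AN ARRAY

Let $\Lambda\subset\mathbb Z^d$, $d\ge2$, be a finite set of sites. Site $v$ has a class $\theta_v\in\{1,\dots,r\}$ and a pattern $x_v$ in a standard Borel space. Given the classes, the patterns are independent with known densities $p_{\theta_v}$. Losses lie in $[0,1]$. We assume that there is $\sigma>0$ such that, for all probability vectors $\pi,\pi'$,

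$$\Big\|\sum_i(\pi_i-\pi_i')p_i\Big\|_1\ge\sigma\|\pi-\pi'\|_1,\qquad\text{and that}\quad\kappa=\int\min_ip_i>0.\tag{1.1}$$

The first condition is linear independence. Normal densities with distinct parameters satisfy both. For two classes, (1.1) says only that the distributions are neither identical nor mutually singular.

Sites $u,v$ are *neighbors* if $\|u-v\|_\infty=1$. Let $\partial A$ be the set of neighboring pairs with one site in $A$ and the other in $\Lambda\setminus A$. The known a priori distribution is assumed to satisfy the *area law* (see [17]):

$$I(\theta_A;\theta_{\Lambda\setminus A})\le h|\partial A|\quad\text{for all finite }A\subset\Lambda.\tag{1.2}$$

Here $I$ is mutual information in nats.

The main example is a *hidden Markov field with $q$ values*. In it, $\theta_v$ is a function of a variable $\omega_v$ with $q$ values. The law of $\omega$ is proportional to a product of nonnegative factors, each depending on a set of mutually neighboring sites. The law of $\omega_A$ given the rest depends on at most $|\partial A|$ variables, so (1.2) holds with $h=\log q$. Ordinary Markov fields are the case $\theta=\omega$. On a rectangle, any longer finite range of dependence can be absorbed by increasing $q$.

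A *schedule* assigns an arrival time $t(v)$ to each site. The patterns *available* at $v$ are those with $t(u)\le t(v)$. Sites with the same time form a *stage*. The schedule is *planar* if the sites of each stage agree in coordinates $3,\dots,d$. Every schedule is planar when $d=2$, including the non-sequential one with a single stage. Every one-at-a-time schedule is planar in any dimension.

Let $W_k(v)=\{u\in\Lambda:\|u-v\|_\infty<k\}$. We compare three minimum risks at $v$:

- $e_k(v)$, for rules using the available patterns in $W_k(v)$;
- $e(v)$, for rules using all available patterns;
- $e_{c,k}(v)$, for rules using all available patterns and all true classes outside $W_k(v)$.

Their averages over $\Lambda$ satisfy $e_{c,k}\le e\le e_k$, and $e$ is the compound Bayes risk. At interior sites of a stationary chain read in order, $e_k(v)$ is Abend's $e_k$ and $e_{c,1}(v)$ is his $e_c^*$.

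### 1.3 EARLIER SOLUTIONS

For chains, Golowich, Moitra and Rohatgi [8] proved exponential forgetting under the first condition in (1.1), with finite pattern spaces and no mixing assumption. Kaddouri and Ndaoud [10] analyze the Bayes risks of slowly switching normal chains. We do not improve these rates for chains.

For arrays, Rebeschini and van Handel [13] justified local filters when interactions are weak. In [14] they showed that conditioning on observations can create long-range dependence. They conjectured that direct noisy observation of every site prevents this, both for filters and for random fields, and they proved special cases. El Alaoui and Montanari [7] obtained nearly optimal local estimators on amenable graphs when a small fraction of the labels is revealed.

When patterns arrive one at a time, the chain rule for information gives a short argument, of the kind used in [14, 16]. It does not apply when a decision uses the rest of a large stage. Perturbing the noise level, as in [7, 12], gives statements averaged over that level. Our second theorem shows that a uniform statement at a fixed noise level can be false. To our knowledge, no uniform bound for arbitrary planar fields at a fixed noise level was previously available.

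The comparison of noise fluctuations with a boundary term goes back to Imry and Ma [9] and Aizenman and Wehr [3]. Dario, Harel and Peled [5] made it quantitative for general planar spin systems in independent random fields, with a rate that is a negative power of $\log\log k$. Our patterns are dependent, so those results do not directly apply. The use of all scales at once is borrowed from the matching lower bound of Ajtai, Komlós and Tusnády [4]. Ding and Wirth [6] use related ideas for the Ising model.

### 1.4 SCOPE OF THIS WORK

Sections II and III prove the following result.

**Theorem 1.** *Assume (1.1), (1.2) and a planar schedule. For all $k\ge2$,*

$$e_{c,k}\le e\le e_k\le e_{c,k}+C(\log k)^{-1/4},$$

*where $C$ depends only on $d,h,r,\sigma,\kappa$.*

For hidden Markov fields and finitely many actions, Section 3.2 obtains this accuracy with bounded work per pattern, using only nearby factors of the prior. Section 3.3 proves the properties conjectured in [14] for translation-invariant fields of finite range in the plane.

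Section IV shows that the logarithmic scale and a restriction on the stages are both necessary. The *erasure sensor* shows a binary class with probability $1/2$ and shows a blank otherwise. It satisfies (1.1) with $\sigma=\kappa=1/2$.

**Theorem 2.** *Take two classes, the erasure sensor, zero-one loss and a single stage. There are absolute constants $q$ and $c>0$ such that, for every $k\ge2$, there are hidden Markov fields with $q$ values*

*(a) on a square in $\mathbb Z^2$, with $e_k-e\ge c(\log k)^{-8}$;*

*(b) on a cube in $\mathbb Z^3$, with $e_k-e\ge1/100$.*

## Section II. THE VALUE OF OUTSIDE INFORMATION

### 2.1 HEURISTIC DISCUSSION

A square of side $L$ shares at most order $L$ nats with its exterior. The amount of noise in the square also fluctuates by order $L$. If knowledge of the exterior changed many decisions, the shared information would have to fluctuate with the noise. For a square the two quantities have the same order, and no contradiction results. We shall gain a factor $\sqrt{\log L}$ by replacing the square with level sets of a function built from the noise.

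In Sections II and III, positive constants $C,c$ depend only on $d,h,r,\sigma,\kappa$.

### 2.2 OVERWRITING PATTERNS

Define

$$\delta(W;Y\mid Z)=E\,d_{TV}(P_{Y|W,Z},P_{Y|Z})=d_{TV}(P_{WZY},P_{WZ}P_{Y|Z}).$$

Pinsker's inequality, convexity and the triangle inequality give

$$2\delta(W;Y\mid Z)^2\le I(W;Y\mid Z),\qquad\delta(W;Y\mid Z)\le\delta(W';Y\mid Z)+\delta(W;Y\mid W',Z).\tag{2.1}$$

Changing the joint law by $\varepsilon$ in total variation changes $\delta$ by at most $4\varepsilon$. Indeed, in the product $P_{WZ}P_{Y|Z}$, replacing the first factor costs at most $\varepsilon$ and replacing the second costs at most $2\varepsilon$.

Put $\bar p=\kappa^{-1}\min_ip_i$ and $\lambda=\kappa/2$. Since $1-e^{-2\lambda}\le\kappa$, there are densities $p_i^0$ with

$$p_i=e^{-2\lambda}p_i^0+(1-e^{-2\lambda})\bar p.$$

A *hit* replaces a pattern by a fresh draw from $\bar p$. We may generate the patterns by drawing from $p^0_{\theta_v}$ and then applying two independent rounds of hits. In each round, each site independently receives a Poisson$(\lambda)$ number of hits. The order of the hits does not affect the resulting law. They are a device of the proof and are not shown to the classifier.

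Let $y$ be a family of patterns on a set $F$, and let $y'$ result from one independent hit at a uniformly chosen site of $F$. Whenever $I(W;y\mid Z)$ is finite,

$$I(W;y\mid Z)-I(W;y'\mid Z)=I(W;y\mid y',Z)\ge\frac1{|F|}\sum_{v\in F}I(W;y_v\mid y_{F\setminus v},Z).\tag{2.2}$$

The equality is the chain rule. For the inequality, revealing the site of the hit shows that $I(W;y'\mid Z)\le|F|^{-1}\sum_vI(W;y_{F\setminus v}\mid Z)$. This is a discrete form of the differentiation used in [12].

**Lemma.** *Let $|F|=m\ge1$. Suppose the second round of hits on $F$ is independent of the triple consisting of $W$, $Z$ and the patterns on $F$ before that round. Then*

$$\bar\delta=\frac1m\sum_{v\in F}\delta(W;x_v\mid x_{F\setminus v},Z)\quad\text{satisfies}\quad m\bar\delta^{\,3}\le3\sqrt{m/\lambda}\;I(W;x_F\mid Z).$$

*Proof.* We may assume the information is finite. Let $x^j$ be $x_F$ after $j$ further uniform hits, and let $\bar\delta_j$ be the corresponding average.

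If $X$ is Poisson$(\nu)$, the total variation distance between $X$ and $X+1$ is $\frac12E|X/\nu-1|\le1/(2\sqrt\nu)$. The second round consists of a Poisson$(\lambda m)$ number of uniform hits. Hence the law of $(W,Z,x^j)$ is within $j/(2\sqrt{\lambda m})$ of that of $(W,Z,x^0)$, and

$$\bar\delta_j\ge\bar\delta-2j/\sqrt{\lambda m}.$$

By (2.2), (2.1) and Jensen's inequality, the next hit lowers $I(W;x^j\mid Z)$ by at least $2\bar\delta_j^2$. Therefore

$$I(W;x_F\mid Z)\ge2\int_0^\infty\big(\bar\delta-2s/\sqrt{\lambda m}\big)_+^2\,ds=\tfrac13\sqrt{\lambda m}\,\bar\delta^{\,3}.\qquad\blacksquare$$

### 2.3 A SINGLE CUBE

Let $M\ge4$ be an integer, $\ell=M^5$ and $L=M\ell$. Let $B$ be the intersection of $\Lambda$ with a lattice cube of side $L$. Here $\Lambda$ may be infinite. Cutting the first two coordinates into intervals of length $\ell$ divides $B$ into *columns* $B_z$, $z\in\{1,\dots,M\}^2$.

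Let $n=|B|$ and $b_0=|\partial B|$. Let $b_1$ count the neighboring pairs in $B$ that lie in different columns, and put

$$n^*=n+\ell b_1+Lb_0.$$

Let $O$ be a random variable representing outside information. Given $(O,\theta_B)$, the patterns in $B$ are assumed independent with densities $p_{\theta_v}$. Write $U_A=(O,\theta_{B\setminus A})$. Let $Z_v$ consist of the patterns in $B\setminus\{v\}$ available at $v$, and put $\delta_v=\delta(O;x_v\mid Z_v)$.

**Proposition.** *Assume (1.1), a planar schedule, and $I(\theta_A;U_A)\le h|\partial A|$ for all $A\subset B$. Then*

$$\sum_{v\in B}\delta_v\le Cn^*(\log M)^{-1/4}.$$

The proof occupies the rest of Section II. Let $F_t$ be the part of stage $t$ in $B$. Planarity gives $|F_t|\le L^2$. Call the stage *large* if $|F_t|>\ell^2$, and *small* otherwise.

Apply the Lemma to each small stage, with $W=O$ and with $Z$ the earlier patterns in $B$. By the chain rule, the informations sum to at most $I(O;x_B)\le hb_0$. Thus

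$$\sum_{t\text{ small}}|F_t|\bar\delta_t^{\,3}\le C\ell b_0\le Cn^*/M.$$

Hölder's inequality gives

$$\sum_{t\text{ small}}\ \sum_{v\in F_t}\delta_v\le Cn^*M^{-1/3}.\tag{2.3}$$

For a large stage, call $B_z\cap F_t$ a *cell*. By planarity its size $m_{z,t}$ is at most $\ell^2$. Let $N_{z,t}$ be its number of first-round hits, and let $N$ be the array of these counts. The counts are independent Poisson$(\lambda m_{z,t})$ variables, independent of $(O,\theta_B)$.

There are at most $nM^2/\ell^2$ cells, so $H(N)\le CnM^2\ell^{-2}\log\ell$. Apply the Lemma to each large stage, now with $W=N$. The chain rule bounds the sum of the resulting terms $|F_t|\bar\delta_t^{\,3}$ by $CL\,H(N)\le Cn/M$. Hence

$$\sum_{t\text{ large}}\ \sum_{v\in F_t}\delta(N;x_v\mid Z_v)\le CnM^{-1/3}.\tag{2.4}$$

Put $\gamma_v=I(O;x_v\mid Z_v,N)$. By (2.1), $\delta_v\le\delta(N;x_v\mid Z_v)+\sqrt{\gamma_v/2}$. In view of (2.3), (2.4) and the Cauchy–Schwarz inequality, it remains to prove

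$$\sum_{t\text{ large}}\ \sum_{v\in F_t}\gamma_v\le Cn^*(\log M)^{-1/2}.\tag{2.5}$$

### 2.4 A MONOTONICITY PROPERTY

For a union of columns $A$ and a value $\mathbf n$ of $N$, let

$$\phi_t(A,\mathbf n)=I(U_A;x_{A\cap F_t}\mid x_{A\cap F_{<t}},\,N=\mathbf n),$$

where $F_{<t}$ is the union of the earlier stages. Conditioning on $N$ leaves the law of $(O,\theta_B)$ unchanged, and the noise in different columns remains independent. The chain rule and data processing therefore give

$$\sum_t\phi_t(A,\mathbf n)\le I(U_A;\theta_A)\le h|\partial A|.\tag{2.6}$$

Fix a nonempty cell $(z,t)$. Let $\mathbf n^+$ be $\mathbf n$ with the count of this cell increased by one, and put

$$D(A)=\phi_t(A,\mathbf n)-\phi_t(A,\mathbf n^+).$$

Then $D(A)=0$ unless $B_z\subset A$.

Work conditionally on $N=\mathbf n$. Let $y$ be the patterns of the cell, and let $y'$ be these patterns after one more uniform hit. Let $X_A$ be the other patterns in $A$ with times at most $t$. For $B_z\subset A$, (2.2) gives $D(A)=I(U_A;y\mid y',X_A)$.

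Suppose $B_z\subset A\subset A'$. The patterns in $A'\setminus A$ are produced from $U_A$ by independent noise, and $U_{A'}$ is a function of $U_A$. Consequently

$$D(A)=I(U_A,X_{A'};y\mid y',X_A)\ge I(U_{A'};y\mid y',X_{A'})=D(A').\tag{2.7}$$

Averaging (2.2) over $N$ also gives

$$E\,D(B)\ge\frac1{m_{z,t}}\sum_{v\in B_z\cap F_t}\gamma_v.\tag{2.8}$$

For a real function $f$ on the column indices, let $A(f,s)$ be the union of the columns on which $f>s$. Define the Choquet integral

$$\Phi_t(f,\mathbf n)=\int_{-\infty}^{\infty}\big[\phi_t(A(f,s),\mathbf n)-1_{\{s<0\}}\phi_t(B,\mathbf n)\big]\,ds.$$

Since $D(A(f,s))=0$ for $s\ge f(z)$,

$$\Phi_t(f,\mathbf n)-\Phi_t(f,\mathbf n^+)=f(z)D(B)+\int_0^\infty\big[D(A(f,f(z)-a))-D(B)\big]\,da.\tag{2.9}$$

Let $g$ be any function that attains its maximum at $z$. For $a>0$,

$$B_z\subset A(f+g,\,f(z)+g(z)-a)\subset A(f,\,f(z)-a).$$

By (2.7), the integral in (2.9) cannot decrease when $g$ is added to $f$. Thus

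$$\big[\Phi_t(f+g,\mathbf n)-\Phi_t(f+g,\mathbf n^+)\big]-\big[\Phi_t(f,\mathbf n)-\Phi_t(f,\mathbf n^+)\big]\ge g(z)D(B).\tag{2.10}$$

### 2.5 RANDOM LEVEL SETS

Let $\mu=\lambda\ell^2$, and let $\xi_z$ be independent Poisson$(\mu)$ variables, one for each column index. Define

$$g_z(u)=\Big(\log\frac{\sqrt M}{1+\|u-z\|_\infty}\Big)_+,\qquad f=M+\mu^{-1/2}\sum_z(\xi_z-\mu)g_z.$$

At most $8j$ indices lie at distance $j\ge1$ from a given index. Hence, for neighboring indices $u,u'$,

$$\sum_zg_z(u)^2\le CM,\qquad\sum_z(g_z(u)-g_z(u'))^2\le C\log M.$$

It follows that $E|f(u)|\le CM$ and $E|f(u)-f(u')|\le C\sqrt{\log M}$.

A pair of sites in columns $u,u'$ belongs to $\partial A(f,s)$ only when $s$ lies between $f(u)$ and $f(u')$. A pair leaving $B$ from column $u$ belongs to it only when $s<f(u)$. Therefore

$$E\int_0^\infty|\partial A(f,s)|\,ds\le C\big(b_1\sqrt{\log M}+b_0M\big)\le\frac{Cn^*\sqrt{\log M}}{\ell}.\tag{2.11}$$

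The negative levels contribute very little. The inequality $e^{-a}-1+a\le a^2/2$, valid for $a\ge0$, gives $Ee^{-s(f(u)-M)}\le e^{CMs^2}$ for $s\ge0$. Thus $P(f(u)<-a)\le e^{-c(M+a)^2/M}$. The variable $\eta=\max_u(-f(u))_+$ therefore has $E\eta\le Ce^{-cM}$. Since $0\le\phi_t\le L^d\log r$,

$$\Big|\Phi_t(f,\mathbf n)-\int_0^\infty\phi_t(A(f,s),\mathbf n)\,ds\Big|\le\eta L^d\log r.\tag{2.12}$$

Fix a large stage $t$. We compare two couplings of $\xi$ and $N$. Under $E_0$ they are independent. Under $E_{1,t}$,

$$\xi_z=N_{z,t}+\xi_z',$$

where the $\xi'_z$ are independent Poisson$(\mu-\lambda m_{z,t})$ variables, independent of $N$. Pass from the first coupling to the second one column at a time. The separate laws of $\xi$ and $N$ never change.

Consider the step for a nonempty cell $(z,t)$. Condition on $\xi_z'$ and on the other entries of $\xi$ and $N$. Let $\Psi(i,j)$ be the value of $\Phi_t(f,N)$ when $\xi_z=i+\xi_z'$ and $N_{z,t}=j$. Let $\varphi(j)$ be the corresponding value of $\phi_t(B,N)$, and put $\beta=(\log M)/(2\sqrt\mu)$.

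By (2.10) with $g=\mu^{-1/2}g_z$, the function $\widetilde\Psi(i,j)=\Psi(i,j)-\beta i\varphi(j)$ has nonpositive mixed second differences. Hence

$$\widetilde\Psi(i,j)+\widetilde\Psi(j,i)\ge\widetilde\Psi(i,i)+\widetilde\Psi(j,j).$$

Take $i,j$ to be independent Poisson variables of mean $\nu=\lambda m_{z,t}$. Using $E[j\varphi(j)]=\nu E\varphi(j+1)$, we get

$$E\Psi(i,j)-E\Psi(j,j)\ge\beta\nu\,E[\varphi(j)-\varphi(j+1)].$$

The left side is the decrease at this step. Remove the conditioning, apply (2.8), and sum over columns:

$$E_0\Phi_t(f,N)-E_{1,t}\Phi_t(f,N)\ge\beta\lambda\sum_{v\in F_t}\gamma_v.\tag{2.13}$$

Now sum over the large stages, of which there are at most $n$. The terms with $E_0$ all use the same coupling, so (2.6), (2.11) and (2.12) bound their sum. By (2.12), each term $E_{1,t}\Phi_t$ is at least $-L^d\log r\,E\eta$. We obtain

$$\frac{\sqrt\lambda\,\log M}{2\ell}\sum_{t\text{ large}}\ \sum_{v\in F_t}\gamma_v\le\frac{Cn^*\sqrt{\log M}}\ell+CnL^de^{-cM}.$$

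Since $\ell L^d$ is a fixed power of $M$, this proves (2.5) and the Proposition. ∎

## Section III. COMPOUND PROCEDURES FOR DEPENDENT ARRAYS

### 3.1 WINDOW RULES

Let $R(\pi)$ be the Bayes envelope of the simple decision problem, that is, the minimum risk from one pattern when the class has prior $\pi$. It is an infimum of linear functions with coefficients in $[0,1]$. Hence $|R(\pi)-R(\pi')|\le d_{TV}(\pi,\pi')$.

The law of $x_v$ given $Z_v$ is the mixture of the $p_i$ with weights $P_{\theta_v|Z_v}$, and likewise given $(O,Z_v)$. By (1.1),

$$E\,R(P_{\theta_v|Z_v})-E\,R(P_{\theta_v|O,Z_v})\le\delta_v/\sigma.\tag{3.1}$$

*Proof of Theorem 1.* Take $M=\lfloor k^{1/6}\rfloor$. By enlarging $C$ we may assume $M\ge4$. Partition $\mathbb Z^d$ into cubes of side $L=M^6\le k$, and for each piece $B$ take $O=\theta_{\Lambda\setminus B}$.

For $v\in B$ we have $B\subset W_k(v)$, so the first risk in (3.1) is at least $e_k(v)$. The variable $O$ includes all classes outside $W_k(v)$, and patterns outside $B$ add nothing once $O$ is known. So the second risk is at most $e_{c,k}(v)$. The Proposition yields

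$$\sum_{v\in B}\big(e_k(v)-e_{c,k}(v)\big)\le Cn^*(\log k)^{-1/4}.\tag{3.2}$$

Translate the partition uniformly at random. A neighboring pair is split between cubes with probability at most $d/L$, and between columns of one cube with probability at most $2/\ell$. There are at most $3^d|\Lambda|$ such pairs. The expected sum of $n^*$ over the pieces is therefore at most $C|\Lambda|$. Summing (3.2) completes the proof. ∎

Thinner stages give faster rates. For single-site stages, the usual chain-rule argument gives $2\sum_v\delta_v^2\le hb_0$, and hence the rate $k^{-1/2}$. If each stage lies on a line, then $|F_t|\le L$, and the argument for (2.3) gives the rate $k^{-1/6}$.

### 3.2 RULES BUILT FROM LOCAL FACTORS

The best window rule uses the marginal prior on the window, which may depend on every factor of the field. This dependence can be removed.

**Corollary 1.** *Assume (1.1), a planar schedule, finitely many actions, and a hidden Markov field with $q$ values. There is a randomized procedure with compound risk at most $e+C(\log k)^{-1/4}$ whose decision at $v$ uses only the available patterns in $W_k(v)$ and the factors meeting $W_k(v)$. Once the procedure is designed, each decision takes a number of density evaluations and arithmetic operations bounded independently of $\Lambda$ and of the factors.*

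*Proof.* Use the random partition above. For a nonempty piece $B$, let $O$ be the hidden values at the sites outside $B$ that neighbor it. Consider all values $o$ for which the product of the factors meeting $B$ is not identically zero. These factors specify the law of $\omega_B$ given $O=o$.

Give $O$ any prior $\pi$. The hypothesis of the Proposition holds with $h=\log q$, since the law of $\omega_A$ given $(O,\omega_{B\setminus A})$ depends only on the neighbors of $A$.

Choose a Bayes procedure for $\pi$ that uses only the available patterns in $B$. Let $\rho_\pi(o)$ be its total excess risk on $B$, when $O=o$, over the best procedure that knows $o$. By (3.1) and the Proposition,

$$\sum_o\pi(o)\rho_\pi(o)\le\varepsilon:=Cn^*(\log k)^{-1/4}\quad\text{for every }\pi.$$

The convex hull of the vectors $\rho_\pi$ contains a vector with every coordinate below $2\varepsilon$. Otherwise a separating hyperplane would supply a prior violating the last inequality. By Carathéodory's theorem, this vector comes from a mixture of boundedly many Bayes procedures. Each is evaluated by summing over the hidden values in and next to $B$.

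Now average over the true law of $O$. Given $O$, outside patterns add nothing, so the procedure that knows $O$ has risk at most $e(v)$ at each $v\in B$. Summing over the pieces and averaging over translations finishes the proof. ∎

### 3.3 STATIONARY ARRAYS

**Corollary 2.** *Assume (1.1). Let $\theta$ be a translation-invariant field on $\mathbb Z^d$ satisfying (1.2), for example a Markov field of finite range. Let $V$ be finite, and suppose one of the following holds:*

*(a) $d=2$, and $X$ consists of all patterns;*

*(b) $d\in\{2,3\}$, the last coordinate is time, $V$ lies at time $0$, and $X$ consists of the patterns up to time $0$.*

*Then, as $k\to\infty$,*

$$P(\theta_V\in\cdot\mid X,\theta_{\mathbb Z^d\setminus W_k(0)})\longrightarrow P(\theta_V\in\cdot\mid X)\quad\text{in }L^2.$$

*Proof.* First let $V=\{0\}$. Both schedules are planar. For a full cube, $n^*\le Cn$, and the terms in (3.2) are equal by invariance. Hence $e(0)-e_{c,k}(0)\to0$.

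Take the actions to be probability vectors, with loss one half of the squared distance to the indicator vector of the true class. Then $e(0)-e_{c,k}(0)$ is one half of the mean squared distance between the two conditional laws.

For general $V$, tile the lattice by translates of a rectangle containing $V$, of time thickness one in case (b). Treat each tile as a site. The product densities satisfy (1.1), and (1.2) persists, with new constants. ∎

In the terminology of [14], (a) is conditional mixing and (b) implies stability of the filter.

## Section IV. THE TWO-CLASS PROBLEM WITH ERASURES

We prove Theorem 2 with a nested parity-check code. At every scale, the checks leave slightly more uncertainty than the fluctuation in the number of erasures. A short summary of that uncertainty is passed to the next scale, and only the last summary is displayed. Throughout, $d\in\{2,3\}$, vector spaces are over $\mathbb F_2$, and implied constants are absolute.

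### 4.1 THE CODE

We use the standard hashing property of a uniformly random Toeplitz matrix $T$. For fixed nonzero $u$, the vector $Tu$ is uniform, and the same is true for the transpose.

If $T$ has $a$ rows and $V$ is a fixed subspace, let $\Delta=\min(a,\dim V)-\dim TV$. Then $E(2^\Delta-1)\le1$. To see this, count nonzero kernel vectors in $V$ when $\dim V\le a$, and nonzero row combinations vanishing on $V$ otherwise. Since $\Delta^2\le2(2^\Delta-1)$,

$$E\Delta^2\le2.\tag{4.1}$$

Put

$$b=256,\qquad\Gamma=b^d,\qquad s_j=40j\,\Gamma^{j/2},\qquad J=\max\{20,\lceil\log_b(4k)\rceil\}.$$

Arrange data bits in a cube of side $b^J$. Subdivide it repeatedly, so that a cube of level $j\ge1$ has side $b^j$ and $\Gamma$ children.

The *key* of a level-zero cube is its data bit. For a cube $Q$ of level $j\ge1$, let $u_Q$ be the concatenated keys of its children. Impose the constraint $H_Qu_Q=0$, and define the key of $Q$ to be $K_Qu_Q$. All the matrices are independent random Toeplitz matrices. The matrix $K_Q$ has $10s_j$ rows, and $H_Q$ has $c_j$ rows, with $c_j$ specified below.

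The data are uniform over the solutions of all constraints. The data bits and the bits of the top key will be classes of sites, so each is erased independently with probability $1/2$.

Let $Y_Q$ be the space of keys of those words on $Q$ that are supported on erased data bits and satisfy the constraints of $Q$ and its descendants. At level zero, $Y_Q$ is $\mathbb F_2$ or $0$. At higher levels,

$$V_Q=\bigoplus_{Q'\text{ child of }Q}Y_{Q'},\qquad X_Q=V_Q\cap\ker H_Q,\qquad Y_Q=K_QX_Q.$$

Set $c_j=\lfloor E\dim V_Q\rfloor-2s_j$, the expectation being over erasures and lower-level matrices. We check below, inductively, that $c_j\ge0$.

### 4.2 ERROR PROBABILITIES

Let $\tau_j$ be the standard deviation of $\dim Y_Q$ at level $j$. By (4.1) applied twice, $\dim Y_Q$ differs from

$$\min\{10s_j,(\dim V_Q-c_j)_+\}$$

by at most $3$ in $L^2$. This expression is a 1-Lipschitz function of $\dim V_Q$, and the children are independent. Hence $\tau_j\le\sqrt\Gamma\,\tau_{j-1}+3$, with $\tau_0=1/2$. It follows that both $\tau_j$ and the standard deviation of $\dim V_Q$ are at most $\Gamma^{j/2}$.

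Call a cube $Q$ of level $j\ge1$ *good* if:

1. $3s_j/2\le\dim V_Q-c_j\le3s_j$.
2. For each child, $H_Q$ maps the sum of the spaces $Y_{Q'}$ of the other children onto $\mathbb F_2^{c_j}$.
3. $K_Q$ is injective on $X_Q$. For the top cube, this must hold after the rows of erased key bits are deleted.

By Chebyshev's inequality, condition 1 fails with probability at most $1/(400j^2)$.

A child's key has length at most $s_j/2$. So under condition 1, each sum in condition 2 has dimension at least $c_j+s_j$. Counting row combinations shows that condition 2 then fails with probability at most $\Gamma2^{-s_j}$.

Under conditions 1 and 2, $\dim X_Q\le3s_j$. Condition 3 then fails with probability at most $2^{3s_j}(3/4)^{10s_j}\le2^{-s_j}$.

These bounds sum over all levels to less than $0.01$.

They also complete the induction on $c_j$. At level one, $E\dim V_Q=\Gamma/2\ge2s_1$. At level $j\ge2$, a good child has $\dim Y_{Q'}\ge3s_{j-1}/2$, so $E\dim V_Q\ge\Gamma s_{j-1}\ge2s_j$.

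Fix a data bit $v$, and suppose all its ancestors are good. If $v$ is erased, condition 2 lets us extend the value $1$ at $v$, level by level, to a solution supported on erased data bits. Adding this solution flips $v$ without changing any data pattern. Thus $v$ is uniform given all the data patterns.

On the other hand, consider a solution supported on erased data bits whose unerased top key bits vanish. Condition 3, applied downward along the ancestors of $v$, shows that it vanishes at $v$. Thus the data patterns and key patterns together determine $v$.

Averaged over the matrices, the error probability at $v$ is therefore at least $\frac12(0.49)$ without the key patterns, and at most $\frac12(0.01)$ with them. The difference is at least $0.24$.

### 4.3 REALIZATION AS A HIDDEN MARKOV FIELD

Polynomials of degree $m$ over $\mathbb F_2$ can be multiplied by a circuit of size $O(m\log m\log\log m)$ [15]. A Toeplitz matrix-vector product is part of such a product. The checks and key of a level-$j$ cube can therefore be computed with $O(j^3\Gamma^{j/2})$ gates of bounded fan-in and fan-out. We lay out these circuits by the row-and-layer method that goes back to [11].

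Let $\Lambda=\{1,\dots,wb^J\}^d$, and put the data bits at the sites whose coordinates all lie in $T_0=1+w\mathbb Z$. A level-$j$ cube now has side $wb^j$. Choose $w$ and sets $T_1,\dots,T_J$ as follows.

| $d$ | $w$ | $T_j$ | $m_j$ |
|---|---|---|---|
| 2 | $(J+1)J^3$ | $j+1+(J+1)\mathbb Z$ | $J^3b^j$ |
| 3 | $2$ | $2^j+2^{j+1}\mathbb Z$ | $(b/2)^j$ |

The sets $T_0,\dots,T_J$ are disjoint. Each side of a level-$j$ cube contains $m_j$ points of $T_j$, and $m_j^{d-1}\ge j^3\Gamma^{j/2}$.

Call the last direction vertical. Spread the gates of a level-$j$ cube $Q$ evenly over the $m_j^{d-1}$ lowest points of $T_j^d\cap Q$. Each point receives $O(1)$ gates. Since $J\ge20$, the $10s_J$ output gates of the top key can be placed at distinct points.

Consider the wires that end at gates of $Q$. They begin at gates of $Q$, at gates of its children, or, when $j=1$, at data sites. Each vertical line contains $O(1)$ of their endpoints. Route each wire vertically to a height in $T_j$ within $Q$, then horizontally, then vertically to its destination. The heights are chosen as follows.

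- When $d=2$, there are $O(m_j)$ wires. Distribute them evenly over the $m_j$ heights.
- When $d=3$, move first along axis 1 and then along axis 2. Say that two wires conflict if their sources have the same second coordinate or their destinations have the same first coordinate. Each wire conflicts with $O(m_j)$ others. Color the wires greedily with $O(m_j)$ colors, and assign $O(1)$ colors to each height.

Each lattice edge then carries $O(1)$ wires of $Q$. A horizontal edge used at level $j$ has its height in $T_j$. A vertical edge used at level $j$ has its first coordinate in $T_{j-1}\cup T_j$. So an edge serves at most two levels, and one cube at each level. Its total load is $O(1)$.

Let $\omega_v$ list the values of the data bit, gates and wires at $v$, together with a class bit. The class bit is the data bit at a data site, the key bit at a top output site, and zero elsewhere. This needs an absolute number $q$ of values.

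The gate equations, wire equalities, class assignments and checks are indicator factors on single sites and neighboring pairs. The configurations satisfying them correspond one-to-one to solutions of the code. Their normalized product is therefore the required hidden Markov field.

*Proof of Theorem 2.* All top key sites lie in one horizontal hyperplane, which does not depend on the matrices. Since $b^J\ge4k$, at least half the data sites have windows that miss it. Patterns at sites of constant class carry no information. By Section 4.2, $e_k(v)-e(v)$ averages at least $0.24$ at each of these data sites. At every other site it is nonnegative.

The data sites have density $w^{-d}$. Hence some choice of the matrices gives

$$e_k-e\ge0.12\,w^{-d}.$$

For $d=2$ this is at least $c(\log k)^{-8}$. For $d=3$ it equals $0.015$. ∎

## Section V. CONCLUSIONS

For bounded loss and known, linearly independent, overlapping densities, the following has been shown.

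- Under the area law and a planar schedule, the widened forms of Abend's upper and lower bounds differ by at most $C(\log k)^{-1/4}$.
- For hidden Markov fields with a planar schedule and finitely many actions, any prescribed excess risk is attainable with bounded work per pattern. This bound is very large, and the procedure, unlike Abend's recursion, is not exact.
- For planar hidden Markov fields with a sufficiently large fixed number of values and the erasure sensor, the worst-case window radius for small excess risk $\varepsilon$ lies between $\exp(c\varepsilon^{-1/8})$ and $\exp(C\varepsilon^{-4})$.
- For a single three-dimensional stage, no window radius serves all such fields.

The following problems remain open.

- Determine the best exponent of $\log k$, which lies between $1/4$ and $8$.
- Decide whether the overlap condition in (1.1) can be removed.
- Decide whether Theorem 2 holds for normal densities, or when the classes themselves form a stationary Markov field. Our examples use hidden variables and are not stationary.
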